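# An $O(\sqrt n\,L)$-iteration quadratically convergent potential reduction algorithm taking either primal or dual steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gonzaga and Todd showed that algorithms which reduce the Tanabe–Todd–Ye potential function by either primal or dual steps, with the parameter giving $O(\sqrt nL)$ iterations, cannot guarantee an $R$-order of convergence above one, independent of $n$. We ask whether the steps or the function are responsible, and show that it is the function.

We construct a potential function that weights the complementarity products by their rank. For any integer $q\ge2$, separately scaled primal or dual steps reducing it give $O(q\sqrt nL)$ iterations and duality gaps of $Q$-order at least $q$. This holds for every nontrivial linear program, degenerate or not, from any strictly feasible pair with products between $2^{-O(L)}$ and $2^{O(L)}$.

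We then consider all logarithmically homogeneous $C^1$ potential functions of the products that always have a large primal or dual projected gradient. In this class, the least degree of homogeneity permitting order $q$ on all problems is $\Theta(q\sqrt n)$, whereas the Tanabe–Todd–Ye function needs $\Omega(qn)$. Among those of degree $O(\sqrt n)$, our penalty for poor centrality is the smallest at every point, up to a constant factor and an additive $O(\sqrt n)$.

## 1. Introduction

We study potential reduction algorithms for the problem

$$\text{(P)}\qquad \min\ c^Tx,\qquad Ax=b,\quad x\ge0,$$

that change only the primal or only the dual iterate at each iteration. Here $A$ is $m\times n$ of rank $m$, with $1\le m\le n-1$.

Ye [16] and Gonzaga and Todd [5] gave such algorithms requiring $O(\sqrt nL)$ iterations, where $L$ is the input size for integer data. Gonzaga and Todd also proved that these algorithms have $R$-order at most $1+O(1/\sqrt n)$ on nondegenerate problems with $m=n/2$. They contrasted this with the quadratic convergence of methods that move in both spaces. Their theorem has two hypotheses, one on the steps and one on the potential function. We ask which potential function is best for such steps, and whether the limit on the order survives when that function is used.

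As in [5], let the rows of $F$ span the null space of $A$, so that the dual slacks are the vectors $s\ge0$ with $Fs=Fc$. Let $U_+$ be the set of strictly positive feasible pairs $(x,s)$, assumed nonempty. We write $e$ for the vector of ones, $X,S,W$ for the diagonal matrices of $x,s,w$, $\|\cdot\|$ for the Euclidean norm, and $P_M$ for the orthogonal projection onto $\ker M$. For $(x,s)\in U_+$ put

$$w=Xs,\qquad G=x^Ts=e^Tw,\qquad \mu=G/n .$$

The sorted products are $w_{\min}=w_{(1)}\le\dots\le w_{(n)}$. Up to an additive constant, the function of Tanabe [10] and Todd and Ye [11] is

$$\phi_\rho=(\rho-n)\ln\mu+\sum_j\ln(\mu/w_j).\tag{1}$$

More generally, a *potential function of degree* $K>0$ is a $C^1$ function of $w>0$ of the form

$$\Phi(w)=K\ln\mu+I(w),\qquad I(tw)=I(w)\ge0\quad(t>0).\tag{2}$$

We call $I$ its *penalty*. If every iteration reduces $\Phi$ by $1/40$, then a gap of at most $\eta<G_0$ is reached within

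$$\big\lceil 40\big(K\ln(G_0/\eta)+I(w^0)\big)\big\rceil\tag{3}$$

iterations. The scaled gradients $X\nabla_x\Phi$ and $S\nabla_s\Phi$ both equal $r=W\nabla\Phi(w)$. We call $\Phi$ *admissible* if

$$\max\{\|P_{AX}r\|,\ \|P_{FS}r\|\}\ge1/4$$

for every problem with $n$ variables and every $(x,s)\in U_+$. This is the condition under which the algorithm of [5] can always select a step. Corollary 2.1 of [5] shows that $\phi_\rho$ is admissible for $\rho\ge n+2\sqrt n$.

Our answer is that the sum in (1) should be replaced by a smoothed form of

$$\Lambda(w):=\sum_{j=1}^n a_j\ln\frac{\mu}{w_{(j)}},\qquad a_j:=\sqrt j-\sqrt{j-1}.\tag{4}$$

We prove three results.

1. For every $K\ge\sqrt n$ there is an admissible function of degree $K$, with penalty at most $\Lambda$, that a primal or a dual step always reduces by $1/40$ (Theorem 3.1).
2. Let $q\ge 2$ be an integer and $K=(q+1)\sqrt n$. The steps can then be chosen so that, in addition, $G_{k+1}=o(G_k^q)$, using one new factorization per iteration. We exclude only the trivial problems with $b=0$ or $Fc=0$ (Theorem 4.1).
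3. Every admissible function of degree $\nu\sqrt n$ has $20I\ge\Lambda-\sqrt n(1+2\ln8\nu)$. If it permits primal or dual steps to attain $R$-order $q$ on all nontrivial problems, then $\nu\ge(q-1)/35$ (Theorems 5.1 and 5.2).

For steps in both spaces, $O(\sqrt nL)$ complexity was combined with quadratic convergence by Ye, Güler, Tapia and Zhang [17]. Tütüncü [13] obtained quadratic convergence of a potential reduction method on degenerate problems, also with joint steps.

Several authors have treated the smallest products specially. Tunçel [12] used potential functions involving $\ln w_{\min}$, and Ai and Zhang [1] used a one-sided neighborhood. The target-following methods of Jansen, Roos, Terlaky and Vial [6] and Chua [2] center a given pair by joint steps, in a number of iterations of order $\sqrt n$ times the logarithm of a ratio measuring the spread of $w$. Weights depending on rank were used by Cohen, Lee and Song [3] for a different purpose, the amortization of matrix updates. We have not found the function (4), or lower bounds valid for all admissible functions, in earlier work.

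In section 2 we characterize admissibility up to a factor $\sqrt2$ and construct the new function. Section 3 gives the basic algorithm, section 4 the version with fast convergence, and section 5 the lower bounds. Throughout, we count iterations in exact real arithmetic, with logarithms and square roots allowed.

## 2. Preliminaries

### 2.1 Separate scalings

For $w>0$ define the mutually dual norms

$$\|z\|_w:=\Big(\sum_j\frac{w_j}{w_{\min}}z_j^2\Big)^{1/2},\qquad \|r\|_w^*:=\Big(\sum_j\frac{w_{\min}}{w_j}r_j^2\Big)^{1/2}.$$

Clearly $\|z\|\le\|z\|_w$, and the Cauchy–Schwarz inequality gives

$$\frac{|w^Tz|}{e^Tw}\le\Big(\frac{w_{\min}}{n\mu}\Big)^{1/2}\|z\|_w.\tag{5}$$

Let $(x,s)\in U_+$. If $z^P\in\ker AX$ and $z^D\in\ker FS$, then $\sum_jw_jz^P_jz^D_j=(Xz^P)^T(Sz^D)=0$. The dimensions of the two kernels add up to $n$. Hence every $z$ can be written as

$$z=z^P+z^D,\quad z^P\in\ker AX,\quad z^D\in\ker FS,\quad \|z^P\|_w^2+\|z^D\|_w^2=\|z\|_w^2.\tag{6}$$

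For the function (1), $\|r\|_w^*$ is the quantity used by Kojima, Mizuno and Yoshise [7] to analyze symmetric scaling. The next result shows that it also determines the worst case for separate scalings.

**Proposition 2.1.** *Let $w>0$ and $r\in\mathbb R^n$.*

*(a) For every problem and every $(x,s)\in U_+$ with $Xs=w$,*

$$\|P_{AX}r\|^2+\|P_{FS}r\|^2\ge(\|r\|_w^*)^2 .$$

*(b) For each $m$ with $1\le m\le n-1$, there are a problem with $m$ rows and a pair $(x,s)\in U_+$ with $Xs=w$ such that*

$$\max\{\|P_{AX}r\|,\|P_{FS}r\|\}\le\|r\|_w^* .$$

**Proof.** By (6), every $z$ satisfies

$$r^Tz=(P_{AX}r)^Tz^P+(P_{FS}r)^Tz^D\le\big(\|P_{AX}r\|^2+\|P_{FS}r\|^2\big)^{1/2}\|z\|_w .$$

This proves (a).

For (b), let $t=\|r\|_w^*$ and choose $i$ with $w_i=w_{\min}$. Let $r^\pm$ be obtained by adding $\pm t$ to the $i$th component of $r$. Then

$$(r^+)^TW^{-1}r^-=\sum_j r_j^2/w_j-t^2/w_{\min}=0 .$$

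So some $m$-dimensional subspace $R$ contains $r^+$ and is orthogonal to $W^{-1}r^-$. Take $A$ with row space $R$, and let $x=e$, $b=Ae$ and $s=c=w$. Then $P_{AX}r^+=0$. Also $\ker FS=W^{-1}R$, so $P_{FS}r^-=0$. Since $\|r-r^\pm\|=t$, both projections of $r$ have norm at most $t$. ∎

Thus the inequality $\|W\nabla\Phi(w)\|_w^*\ge1/4$ for all $w$ is necessary for admissibility, and the same inequality with $\sqrt2/4$ is sufficient. Neither condition involves the problem data.

### 2.2 An ordered measure of centrality

Let $Y$ be the convex hull of all permutations of the vector $(a_1,\dots,a_n)$. Every $u\in Y$ satisfies

$$0<u\le e,\qquad e^Tu=\sqrt n,\qquad\|u\|\ge1,$$

and $Y$ contains its barycenter $e/\sqrt n$.

**Definition 2.1.** For $w>0$ and $\nu\ge0$, let

$$\Psi(w):=\max_{u\in Y}\Big\{\sum_ju_j\ln\frac{\mu}{w_j}-\frac{\|u\|^2-1}2\Big\},\qquad \Phi_\nu(w):=\nu\sqrt n\ln\mu+\Psi(w).$$

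Taking $u=e/\sqrt n$ and using the arithmetic-geometric mean inequality gives $\Psi\ge0$. Dropping the quadratic term gives an upper bound, so

$$0\le\Psi(w)\le\Lambda(w).\tag{7}$$

Since $e^Tu$ is constant on $Y$, we can also write

$$\Phi_\nu(w)=(\nu+1)\sqrt n\ln\mu+\max_{u\in Y}\{-u^T\ln w-\tfrac12\|u\|^2\}+\tfrac12.\tag{8}$$

The maximizer $u=u(w)$ is the Euclidean projection of $-\ln w$ onto $Y$. As a function of $\ln w$, the maximum in (8) has gradient $-u$, which is Lipschitz with constant one. Hence $\Phi_\nu$ is $C^1$, with scaled gradient

$$r_\nu=(\nu+1)\sqrt n\,\frac{w}{e^Tw}-u.\tag{9}$$

Formula (8) also shows that, for all $w,w^+>0$,

$$\Phi_\nu(w^+)-\Phi_\nu(w)\le\sqrt n\Big((\nu+1)\ln\frac{\mu^+}\mu+\max_j\ln\frac{w_j}{w_j^+}\Big).\tag{10}$$

This inequality is what permits long steps. The corresponding bound for $\phi_\rho$ has the factor $n$ in front of the maximum.

**Proposition 2.2.** *For every $w>0$, $(\|u(w)\|_w^*)^2\ge\exp(-1)$.*

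**Proof.** Let $\xi=\ln w+u$, and let $J$ be the set of indices at which $\xi$ takes its least value $\xi_{\min}$. The optimality condition in (8) says that $u$ minimizes $v^T\xi$ over $v\in Y$.

The $a_j$ are strictly decreasing. By an exchange argument, every minimizing vertex places $a_1,\dots,a_{|J|}$ on $J$. Therefore $\sum_{j\in J}u_j=\sqrt{|J|}$, which implies $\sum_{j\in J}u_j^2\ge1$.

For $j\in J$ we have $\ln w_j\le\xi_{\min}$, while $\ln w_{\min}\ge\xi_{\min}-1$ because $u\le e$. So $w_{\min}/w_j\ge\exp(-1)$ on $J$, and the result follows. ∎

**Corollary 2.1.** *If $\nu\ge1$ and $(x,s)\in U_+$, then $\max\{\|P_{AX}r_\nu\|,\|P_{FS}r_\nu\|\}>2/5$. In particular, $\Phi_\nu$ is admissible.*

**Proof.** Expanding (9) and using $e^Tu=\sqrt n$ gives

$$(\|r_\nu\|_w^*)^2=(\nu^2-1)\frac{w_{\min}}{\mu}+(\|u\|_w^*)^2\ge\exp(-1)>2(2/5)^2 .$$

Now apply Proposition 2.1(a). ∎

## 3. The algorithm

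The basic method is that of [5], with the new function in place of $\phi_\rho$.

**Algorithm 1**

Given $(x,s)\in U_+$, $\nu\ge1$ and $\eta>0$, repeat until $x^Ts\le\eta$:

- compute $r_\nu$ from (9);
- take one of the following steps, choosing one whose vector $h$ has $\|h\|\ge2/5$:
  - **primal step:** $h=P_{AX}r_\nu$, $\ x\leftarrow x-\beta Xh$;
  - **dual step:** $h=P_{FS}r_\nu$, $\ s\leftarrow s-\beta Sh$.

Here $\beta>0$ is any value that preserves strict positivity and reduces $\Phi_\nu$ by at least $1/40$.

**Proposition 3.1.** *Let $t\ge0$, $\|z\|=1/6$ and $r_t^Tz\le-1/15$. Then $\Phi_t(W(e+z))\le\Phi_t(w)-1/40$.*

**Proof.** Put $\zeta_j=\ln(1+z_j)$. Since $|z_j|\le1/6$, we have $|\zeta_j|\le\frac65|z_j|$ and $0\le z_j-\zeta_j\le\frac35z_j^2$. The maximum in (8) therefore increases by at most

$$-u^T\zeta+\tfrac12\|\zeta\|^2\le-u^Tz+\big(\tfrac35+\tfrac{18}{25}\big)\|z\|^2 ,$$

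where we used $0<u\le e$. By concavity, $\ln\mu$ increases by at most $w^Tz/e^Tw$. So the change in $\Phi_t$ is at most

$$r_t^Tz+\tfrac43\|z\|^2\le-\tfrac1{15}+\tfrac1{27}<-\tfrac1{40}.\qquad∎$$

**Theorem 3.1.** *Algorithm 1 is well defined. From any pair in $U_+$ with $G_0>\eta$, it stops within*

$$\big\lceil40\big(\nu\sqrt n\ln(G_0/\eta)+\Lambda(w^0)\big)\big\rceil\tag{11}$$

*iterations.*

**Proof.** Corollary 2.1 provides a step with $\|h\|\ge2/5$. Take $\beta=1/(6\|h\|)$ and $z=-\beta h$. The new product vector is $W(e+z)$, and $r_\nu^Tz=-\|h\|/6\le-1/15$. Proposition 3.1 gives the required reduction, and (11) follows from (3) and (7). ∎

**Remarks**

a) We have

$$\Lambda(w)\le\min\Big\{\sqrt n\ln\frac\mu{w_{\min}},\ \ \sqrt n+\sum_j\ln\frac\mu{w_j}\Big\}.\tag{12}$$

The first bound is immediate. For the second, let $\omega(t)=t-1-\ln t\ge0$, and use $\ln(1/t)\le1+\omega(t)$, $a_j\le1$ and $\sum_j\omega(w_j/\mu)=\sum_j\ln(\mu/w_j)$.

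By the second bound, (11) never exceeds the corresponding bound for $\phi_\rho$ by more than $O(\sqrt n)$. By the first, with $\eta=2^{-2L}$, it is $O(\nu\sqrt nL)$ whenever the initial products lie between $2^{-O(L)}$ and $2^{O(L)}$. For such starting points (3) gives only $O(nL)$ with $\phi_\rho$.

Both bounds can be far from tight. Suppose $k<n$ products equal $t$ and the others equal one. As $t\to0$, the two bounds grow like $\sqrt n\ln(1/t)$ and $k\ln(1/t)$, while $\Lambda$ grows like $\sqrt k\ln(1/t)$.

b) The projection onto $Y$ takes $O(n\log n)$ operations, by sorting and isotonic regression; see [8]. As in [5], $P_{FS}$ is the projection complementary to $P_{AS^{-1}}$, and only the side that has moved needs a new factorization.

## 4. Order of convergence

Fix an integer $q\ge2$ and put

$$\nu=q+1,\qquad\gamma=\frac1{625(q+2)^2},\qquad\varepsilon=\frac1{5(q+3)},\qquad p=\lceil q^2/2\rceil .$$

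We call a pair *balanced* if $w_{\min}\ge\gamma\mu$. Following a common pattern [15], we combine safe steps with fast ones. Both kinds change one side only, use the scaling of that side, and reduce $\Phi_\nu$.

### 4.1 Safe steps

At an unbalanced pair we wish to reduce both $\Phi_\nu$ and $\Psi=\Phi_0$. We use the shortest convex combination of their projected gradients, as in multicriteria descent [4].

Let $T=\{\nu\}$ at a balanced pair and $T=[0,\nu]$ otherwise. Let $h^P$ be the shortest of the vectors $P_{AX}r_t$, $t\in T$, and let $h^D$ be the shortest of the vectors $P_{FS}r_t$, $t\in T$. A *safe step* is

$$x\leftarrow x-\beta Xh^P\ \text{ if }\|h^P\|\ge\|h^D\|,\qquad s\leftarrow s-\beta Sh^D\ \text{ otherwise}.$$

Here $\beta>0$ must preserve strict positivity and reduce $\Phi_t$ by at least $1/40$ for all $t\in T$. Since $\Phi_t$ is affine in $t$, only the endpoints need checking.

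**Proposition 4.1.** *A safe step exists at every pair in $U_+$.*

**Proof.** Let $h$ be the longer of $h^P$ and $h^D$. We claim that $\|h\|\ge2/5$. At a balanced pair this is Corollary 2.1.

Otherwise, let $t_P,t_D\in[0,\nu]$ be the parameters giving $h^P,h^D$. Choose $z$ with $\|z\|_w=1$ and $u^Tz=\|u\|_w^*$, and split it as in (6). By orthogonality, $z'=(t_P+1)z^P+(t_D+1)z^D$ has $\|z'\|_w\le q+2$. Using (5), (9) and Proposition 2.2, we obtain

$$\sqrt2\,\|h\|\ \ge\ -(h^P)^Tz^P-(h^D)^Tz^D=u^Tz-\sqrt n\,\frac{w^Tz'}{e^Tw}\ \ge\ \exp(-\tfrac12)-\tfrac1{25}>\tfrac25\sqrt2 .$$

This proves the claim.

Since $h$ is the shortest vector of a segment, $r_t^Th\ge\|h\|^2$ for all $t\in T$. Proposition 3.1, applied to $-h/(6\|h\|)$, shows that $\beta=1/(6\|h\|)$ is suitable. ∎

### 4.2 Fast steps

A fast step depends on a nonempty proper subset $J$ of the indices, which is a guess at the variables $x_j$ that vanish at optimality. Write $w(J)=\sum_{j\in J}w_j$.

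If $w(J)\ge w(J^c)$, the step is primal, and we set $H=J$ and $P=P_{AX}$. Otherwise it is dual, and we set $H=J^c$ and $P=P_{FS}$. Let $E$ be the coordinate projection onto $H$, and put

$$\alpha=w(H),\qquad\tau=w(H^c)/w(H)\le1,\qquad\sigma=\tau^{q+1}/2 .$$

Note that $\alpha\le G\le2\alpha$. Compute

$$z^0=0,\qquad z^{i+1}=z^i+PE(e-z^i)\quad(0\le i<p),\qquad v=e-(1-\sigma)z^p .\tag{13}$$

The step is *accepted* if

$$|v_j-\sigma|\le\varepsilon\sigma\ \ (j\in H),\qquad|v_j-1|\le\varepsilon\ \ (j\notin H).\tag{14}$$

In that case we replace $x$ by $Xv$ for a primal step, or $s$ by $Sv$ for a dual step. The new pair is in $U_+$, and its product vector is $Wv$.

The direction is a relative of the projections onto a guessed optimal face used for finite termination [9]. The step length makes the larger part of the gap fall well below the smaller part, while still reducing the potential.

**Proposition 4.2.** *An accepted fast step reduces $\Phi_\nu$ by at least $\sqrt n/4$. The quantities $\alpha^+,\tau^+$ of the new pair, for the same $J$, satisfy*

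$$(1-\varepsilon)\tau\alpha\le\alpha^+\le(1+\varepsilon)\tau\alpha,\qquad\tfrac13\tau^q\le\tau^+\le\tfrac34\tau^q.\tag{15}$$

*Consequently $R:=\tau/\alpha^{q-1}$ satisfies*

$$\tfrac14R\le R^+\le\tfrac{15}{16}R.\tag{16}$$

**Proof.** By (14), $w^+(H)$ and $w^+(H^c)$ equal $\sigma\alpha$ and $\tau\alpha$ up to factors in $[1-\varepsilon,1+\varepsilon]$. Since $\sigma/\tau=\tau^q/2$ and $(1+\varepsilon)/(1-\varepsilon)\le3/2$, the second sum is the larger, and (15) follows. Then (16) follows from $(1-\varepsilon)^{q-1}\ge4/5$ and $(1+\varepsilon)^{q-1}\le4/3$.

Next, $w^+\ge(1-\varepsilon)\sigma w$ and $\mu^+/\mu\le(1+\varepsilon)(\sigma+\tau)/(1+\tau)$. By (10), the change in $\Phi_\nu/\sqrt n$ is at most

$$\ln\frac{(1+\varepsilon)^{q+2}}{1-\varepsilon}+\ln\Big[2\tau\Big(\frac{1+\tau^q/2}{1+\tau}\Big)^{q+2}\Big].$$

Since $\varepsilon\le1/25$, the first term is at most $(q+2)\varepsilon+\frac{25}{24}\varepsilon<0.202$.

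The expression in square brackets is at most $2\tau\big(\frac{2+\tau}{2+2\tau}\big)^4$. This function is increasing, because its logarithmic derivative is

$$\frac{\tau^2-\tau+2}{\tau(1+\tau)(2+\tau)}>0 .$$

So the second term is at most $\ln(81/128)<-0.457$, and the sum is below $-1/4$. ∎

### 4.3 The combined method

**Algorithm 2**

Given $(x,s)\in U_+$ and $\eta\ge0$, repeat until $x^Ts\le\eta$:

- if the previous step was fast, try a fast step with the same $J$;
- otherwise, if the pair is balanced, set $J=\{j:x_j\le s_j\}$, and try a fast step if $J$ and $J^c$ are nonempty;
- if no fast step has been accepted in this iteration, take a safe step.

Each iteration after the first needs one new factorization and at most $p+4$ projections. For $q=2$ this is six projections.

**Theorem 4.1.** *Every iteration of Algorithm 2 reduces $\Phi_{q+1}$ by at least $1/40$, so (11) holds with $\nu=q+1$ for $0<\eta<G_0$. Suppose that $b\ne0$, $Fc\ne0$ and $\eta=0$. Then, from any pair in $U_+$, all but finitely many steps are fast, $G_k\to0$, and*

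$$G_{k+1}/G_k^{\,q}\to0 .$$

**Proof.** The first assertion follows from Propositions 4.1 and 4.2. It implies $G_k\to0$ when $\eta=0$.

Let $(x^*,s^*)$ be a strictly complementary optimal pair, with supports $B$ and $N$. Both are nonempty, since $b\neq0$ and $Fc\ne0$. Let $\delta$ be the least positive component of $(x^*,s^*)$. From $(x-x^*)^T(s-s^*)=0$ we get

$$G=(s^*)^Tx+(x^*)^Ts.\tag{17}$$

Hence every pair in $U_+$ satisfies

$$x_j\le G/\delta\ \ (j\in N),\qquad s_j\le G/\delta\ \ (j\in B).\tag{18}$$

At a balanced pair, it follows that

$$x_j\ge\gamma\delta/n\ \ (j\in B),\qquad s_j\ge\gamma\delta/n\ \ (j\in N).\tag{19}$$

So the algorithm selects $J=N$ at any balanced pair with sufficiently small gap.

*Accuracy of (13).* Let $J=N$ and consider a primal step; the dual case is symmetric. By linearity there is a constant $C_0$ with the following property: for each $\Delta\in\ker A$, some $\Delta'\in\ker A$ has $\Delta'_N=\Delta_N$ and $\|\Delta'_B\|\le C_0\|\Delta_N\|$. (Such lifting estimates are familiar from [14].) Put

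$$V=E(\ker AX),\qquad\kappa=C_0\,\frac{\max_{j\in N}x_j}{\min_{j\in B}x_j}.$$

After scaling, the property says that each $f\in V$ lies within $\kappa\|f\|$ of $\ker AX$. Thus $\|f-Pf\|\le\kappa\|f\|$ on $V$.

The map $f\mapsto f-EPf$ takes $V$ into itself. It is symmetric there, with quadratic form $\|f-Pf\|^2$, so its norm on $V$ is at most $\kappa^2$.

Let $f^i=E(e-z^i)$. Then $f^0=EX^{-1}(x-x^*)\in V$ and $f^{i+1}=f^i-EPf^i$. Hence $\|f^i\|\le\kappa^{2i}\sqrt n$. On $H$ we have $v_j-\sigma=(1-\sigma)f_j^p$. Off $H$, the vector $z^p$ agrees with $\sum_{i<p}(Pf^i-f^i)$. Therefore (14) holds provided that

$$p\kappa\sqrt n\le\varepsilon\qquad\text{and}\qquad\kappa^{2p}\sqrt n\le\varepsilon\sigma.\tag{20}$$

*Late runs of fast steps do not end.* Suppose that $J=N$ is selected at a balanced pair, which we renumber as iterate $0$, and that $\alpha_0\le1$. Suppose the next $k\ge0$ fast steps have been accepted. By (15), $\tau_i\le(3/4)^i$ for $i\le k$, so

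$$\alpha_k\le2^k(3/4)^{k(k-1)/2}\alpha_0.\tag{21}$$

By (14) and (19), the components of $x_B$ and $s_N$ are now at least $(1-\varepsilon)^k\gamma\delta/n$. Balance gives $R_0\ge\tau_0\ge\gamma/n$, so (16) gives $\tau_k\ge4^{-k}(\gamma/n)\alpha_k^{q-1}$. Together with (18), these bounds yield

$$\kappa_k\le C^{k+1}\alpha_k,\qquad\sigma_k\ge C^{-(k+1)}\alpha_k^{q^2-1},$$

where $C\ge1$ depends only on the problem and on $q$. Since $2p\ge q^2$, whenever $\alpha_k\le1$ both $\kappa_k$ and $\kappa_k^{2p}/\sigma_k$ are at most

$$C^{(2p+1)(k+1)}\alpha_k .$$

By (21), this expression is at most $C'\alpha_0$, with $C'$ independent of $k$ and of the starting pair. So if $\alpha_0$ is below a fixed positive threshold, then $\alpha_k\le1$, (20) holds, and the next fast step is accepted too. By induction, the run never ends.

*Such a run begins.* Suppose there are infinitely many safe steps. After a safe step, the algorithm either selects a new $J$ at a balanced pair, or takes another safe step, which reduces $\Psi$ by $1/40$. Since $\Psi\ge0$, the second alternative cannot persist. So $J$ is selected at balanced pairs infinitely often. As $G_k\to0$, one of these selections starts an infinite run of fast steps, a contradiction.

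Hence the iterations end in an infinite run of fast steps with a fixed $J$. Along it, (15) and (16) give $\alpha_{k+1}/\alpha_k^q\le(1+\varepsilon)R_k\to0$. Since $\alpha_k\le G_k\le2\alpha_k$, the theorem follows. ∎

**Remarks**

a) By Hoffman's error bound, the distances of $x^k$ and $s^k$ from the optimal sets are $O(G_k)$. On the nondegenerate problems used in Theorem 4.1 of [5], both sequences therefore converge with $R$-order at least $q$.

b) Gonzaga and Todd give heuristic reasons to expect reductions of $\Omega(n^{1/4})$ in $\phi_\rho$. For $\Phi_\nu$, all but finitely many iterations of Algorithm 2 achieve $\sqrt n/4$. The point at which this begins depends on the data.

## 5. Lower bounds for admissible functions

We now show that neither the penalty $\Lambda$ nor the degree $(q+1)\sqrt n$ can be substantially improved. The first step is to bound the change in $\Lambda$ along a curve of unit speed in the norm $\|\cdot\|_w$.

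**Proposition 5.1.** *Let $w(t)>0$, $0\le t\le\bar t$, be a $C^1$ curve, and suppose that $\zeta=\frac{d}{dt}\ln w$ satisfies $\|\zeta\|_w\le1$. Then*

$$\Lambda(w(0))\le\Lambda(w(\bar t))+\sqrt n+\tfrac52\bar t .$$

**Proof.** Choose $\bar y>1+\max_{j,t}\ln w_j(t)$, and let $M_t(y)$ be the number of indices with $\ln w_j(t)\le y$. Since $a_1+\dots+a_k=\sqrt k$,

$$\Lambda(w(t))=\sqrt n\,(\ln\mu(t)-\bar y)+\int_{-\infty}^{\bar y}\sqrt{M_t(y)}\,dy.\tag{22}$$

By (5), the first term changes at rate at most one.

To treat the integral, let $\chi(y)=\min\{1,\max\{0,y\}\}$ and

$$g(y,t)=\Big(\sum_j\chi\big(y-\ln w_j(t)\big)^2\Big)^{1/2}.$$

Then $\sqrt{M_t(y-1)}\le g(y,t)\le\sqrt{M_t(y)}$. So the integral in (22) exceeds $\int_{-\infty}^{\bar y}g(y,t)\,dy$ by an amount between $0$ and $\sqrt n$.

For each $y$, the function $g(y,\cdot)$ is Lipschitz, and for almost every $t$,

$$|\partial_tg(y,t)|\le D(y,t):=\Big(\sum_{j:\ 0\le y-\ln w_j\le1}\zeta_j^2\Big)^{1/2}.$$

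The function $D$ vanishes for $y<\ln w_{\min}$. Apply the Cauchy–Schwarz inequality with the probability density $w_{\min}\exp(-y)$ on $[\ln w_{\min},\infty)$:

$$\Big(\int D\,dy\Big)^2\le\int\frac{\exp y}{w_{\min}}D^2\,dy=(\exp(1)-1)\,\|\zeta\|_w^2<\frac94 .$$

Integrating over $t$ shows that $\int_{-\infty}^{\bar y} g\,dy$ changes by at most $\frac32\bar t$. Adding the three contributions gives the result. ∎

**Theorem 5.1.** *Let $\Phi$ be an admissible potential function of degree $\nu\sqrt n$, with penalty $I$. Then $\nu\ge1/4$, and for every $w>0$,*

$$\Psi(w)\le\Lambda(w)\le20\,I(w)+\sqrt n\,(1+2\ln8\nu).$$

**Proof.** Let $r=W\nabla\Phi(w)$. By Proposition 2.1(b), $\|r\|_w^*\ge1/4$ everywhere. The vector field

$$\zeta(w)=-\,w_{\min}W^{-1}r\,/\,\|r\|_w^*$$

is continuous, and it satisfies $\|\zeta\|\le\|\zeta\|_w=1$ and $r^T\zeta\le-1/4$. Since it is bounded, Peano's theorem gives a solution of $\frac d{dt}\ln w=\zeta(w)$ for all $t\ge0$, starting at the given point. Along this solution, (2) and (5) give

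$$\frac{dI}{dt}\le-\frac14+\nu\Big(\frac{w_{\min}}\mu\Big)^{1/2}.$$

Because $I\ge0$ and $w_{\min}\le\mu$, we must have $\nu\ge1/4$.

Moreover, $dI/dt\le-1/8$ as long as $w_{\min}/\mu<(8\nu)^{-2}$. So at some time $\bar t\le8I(w(0))$ we have $w_{\min}/\mu\ge(8\nu)^{-2}$. At that time $\Lambda\le2\sqrt n\ln8\nu$, by (12). Proposition 5.1 and (7) complete the proof. ∎

Combining this bound with the splitting of the gap used in [5], we obtain a limit on the order of convergence for all admissible functions.

**Theorem 5.2.** *Let $\Phi$ be admissible of degree $\nu\sqrt n$. Consider a problem with $b\neq0$ and $Fc\ne0$, and put*

$$\ell=\min\{|B|,|N|\},\qquad Q=1+20\nu\sqrt{n/\ell},$$

*where $(B,N)$ is its optimal partition. Let $(x^k,s^k)$ be a sequence in $U_+$ that changes only one side at each step and on which $\Phi$ is bounded above. Then $G_{k+1}\ge c_0G_k^Q$ for some $c_0>0$. Neither the gaps nor the distances of $x^k$ or $s^k$ from the optimal sets can tend to zero with $R$-order greater than $Q$.*

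**Proof.** Below, $C$ denotes constants independent of $k$. By (2) the gaps are bounded. So are the iterates, because $(s^0)^Tx^k+(x^0)^Ts^k=G_k+G_0$.

Let $\pi=(s^*)^Tx$ and $\theta=(x^*)^Ts$, so that $G=\pi+\theta$ by (17). Then $w_j\le C\pi$ on $N$ and $w_j\le C\theta$ on $B$. Hence the $\ell$ smallest products are at most $C\min\{\pi,\theta\}$. All products are at most $n\mu$, so

$$\Lambda(w)\ge\sqrt\ell\,\ln\frac G{\min\{\pi,\theta\}}-C .$$

Theorem 5.1 and the upper bound on $\Phi$ now give

$$\nu\sqrt n\ln G+\frac{\sqrt\ell}{20}\ln\frac G{\min\{\pi,\theta\}}\le C .$$

That is, $\min\{\pi_k,\theta_k\}\ge c_0G_k^Q$. A step leaves either $\pi$ or $\theta$ unchanged, so $G_{k+1}\ge\min\{\pi_k,\theta_k\}\ge c_0G_k^Q$.

It follows that $\ln(1/G_k)$, $\ln(1/\pi_k)$ and $\ln(1/\theta_k)$ are all at most $CQ^k$. Finally, $\pi_k$ and $\theta_k$ are at most constant multiples of the distances of $x^k$ and $s^k$ from their optimal sets. ∎

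**Remarks**

a) A nondegenerate problem with $m=\lfloor n/2\rfloor$ has $\ell\ge n/3$, so $Q\le1+35\nu$. For an integer $q\ge2$, let $K(q,n)$ be the infimum of the degrees of admissible functions that can be reduced by primal or dual steps with $R$-order at least $q$ on all nontrivial problems with $n$ variables. Theorems 4.1 and 5.2 give

$$\frac{q-1}{35}\sqrt n\ \le\ K(q,n)\ \le\ (q+1)\sqrt n .$$

For $\phi_\rho$ with $n$ even, the proof in [5] shows that order $q$ requires degree $\rho-n\ge(q-1)n/2$. So a higher order always requires a proportionally higher degree, but the cost per unit of order is $\Theta(\sqrt n)$ rather than $\Omega(n)$.

b) The lower bounds concern admissible functions of the form (2) and the estimate (3) that they provide. They are not lower bounds on the iteration counts of arbitrary algorithms. Their proofs use admissibility only through the inequality $\|r\|_w^*\ge1/4$. They therefore also cover any function (2) satisfying that inequality, which is the type of condition used for symmetric scaling in [7].
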